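\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf How Hard It Is to Win More Than Half of a Market\\ with Negative Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers two products to the $n$ consumers of a connected social network, one consumer at a time. Each consumer buys the product that is rarer among her neighbors, and breaks ties in favor of product $\Y$. Cao, Chen and Wang showed how to sell $\Y$ to half of the consumers, even by a regret-proof schedule, i.e., one that ends in a Nash equilibrium. We prove that the resulting approximation ratio $2$ is optimal unless P${}={}$NP. For every fixed small $\eps>0$, it is NP-hard to distinguish networks in which each product can be sold to all but $n^{1/2+\eps}$ consumers by a regret-proof schedule from networks in which no schedule sells either product to more than $(1/2+\eps)n$ consumers. Approximation within $2-\eps$ remains NP-hard when the degrees are bounded by a constant depending on $\eps$. The exponent $1/2$ is also optimal unless P${}={}$NP: if some Nash equilibrium gives $\Y$ to all but $s$ consumers, then a polynomial-time algorithm finds a schedule, not necessarily regret-proof, that sells $\Y$ to all but $O(s^2\log n)$ consumers.
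\end{abstract}

\section{Introduction}
A fashion item loses some of its appeal to a consumer each time one of her friends buys it. When two such items compete, this negative externality pushes the market toward an even split. A seller who earns more from one of them can push back by choosing the order in which consumers are approached. In a star network, she can ask one leaf, then the center, then the other leaves, and all consumers but the center buy the same product. In a complete network the order makes no difference. This paper asks whether a seller can efficiently tell networks of the first kind from networks of the second kind, and exploit the difference.

\bigskip\noindent{\bf Motivation and related work}\quad
The problem was introduced by Cao, Chen and Wang \cite{ccw}, who call such consumers {\em rebels}. They proved that maximizing the sales of either product is NP-hard. They also gave polynomial-time algorithms that sell the better product $\Y$ to at least $n/2$ of the $n$ consumers, and the other product $\N$ to at least $n/3$. The guarantee for $\Y$ can be met by a schedule after which nobody regrets her choice \cite[Theorems 2.2 and 3.4]{ccw}. Complete graphs show that $n/2$ is the best guarantee in terms of $n$, but they do not limit the approximation ratio, since all their schedules are optimal. The reduction from independent set in \cite{ccw}, when applied to cubic graphs, excludes only ratios close to $1$. We know of no stronger lower bound for the sales of $\Y$.

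For positive externalities, scheduling was studied by Chierichetti, Kleinberg and Panconesi \cite{ckp}, and then by Hajiaghayi, Mahini and Sawant \cite{hms}. Their hardness results concern consumers who have random private preferences and follow the majority. For negative externalities, hardness results are known for sellers who set prices \cite{bkmx,cchw}. The computation of equilibria in anti-coordination games is treated in \cite{kpr,qiu}. Banerjee and Ding \cite{bd} showed that the greedy algorithm for maximum cut, whose rule is that of a rebel up to tie-breaking, is optimal under some order of the nodes. Their objective is the size of the cut, while ours is the size of one side.

\bigskip\noindent{\bf Model formulation}\quad
We use the model of \cite{ccw}. A network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes, the consumers.

\medskip\noindent{\em Scheduling.}\quad
A {\em schedule} is an ordering of $V$. At step $t$, the $t$-th consumer is {\em scheduled} and buys one of $\Y$ and $\N$. The {\em sign} $\sigma_t(x)$ of node $x$ at time $t$ (that is, after $t$ steps) is $+1$ if she has bought $\Y$, is $-1$ if she has bought $\N$, and is $0$ otherwise.

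\medskip\noindent{\em Rebels.}\quad
The {\em pressure} on $x$ is $p_t(x)=\sum_{y:\,xy\in E}\sigma_t(y)$. A consumer scheduled at step $t+1$ buys $\Y$ if $p_t(x)\le0$, and $\N$ if $p_t(x)>0$.

\medskip\noindent{\em Equilibrium.}\quad
Suppose that every consumer holds a product. A consumer {\em regrets} if she holds $\Y$ under positive pressure or $\N$ under nonpositive pressure. A state without regrets is a {\em Nash equilibrium}, and a schedule that ends in one is {\em regret-proof}.

\bigskip\noindent{\bf Results and contribution}\quad
We show that both algorithms of \cite{ccw} for product $\Y$ have the best possible constant approximation ratio, unless P${}={}$NP. For every fixed $\eps\in(0,1/2)$, it is NP-hard to distinguish the following two kinds of networks (Theorem~\ref{main}).
\begin{itemize}
\item Whichever product the seller favors, some regret-proof schedule sells it to all but $n^{1/2+\eps}$ consumers.
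\item Under every schedule, the sales of the two products never differ by more than $\eps n$.
\end{itemize}
So no constant ratio below $2$ is achievable for either product. This is so even if the algorithm may leave consumers with regrets and is compared only with regret-proof schedules. With $\eps n$ in place of $n^{1/2+\eps}$, the result holds for networks whose degrees are bounded in terms of $\eps$.

We also show that the exponent $1/2$ is the right one. If some Nash equilibrium has at most $s$ holders of $\N$, then a schedule with $O(s^2\log n)$ decisions of $\N$, not necessarily regret-proof, can be found in deterministic polynomial time (Theorem~\ref{alg}). Thus a seller of $\Y$ can efficiently win a $1-o(1)$ fraction of the market whenever the best regret-proof schedule loses at most $n^{1/2-\eps}$ consumers. If that schedule may lose $n^{1/2+\eps}$ consumers, it is NP-hard for her to win a $1/2+\eps$ fraction.

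The reduction has to control all schedules, including those that leave a gadget half finished, in a network where every link transmits influence in both directions. Its main component is a gate with three inputs. Under any schedule, the output of the gate is essentially no larger than its largest input. In an equilibrium, the output is large as soon as two inputs are large and agree in sign. A tree of these gates detects one large signal among many, without adding up the small ones.

\section{Maximization}\label{sec:hard}
This section proves the following theorem. Subsection~\ref{sec:tools} collects three tools, and Subsection~\ref{sec:red} gives the reduction.

\begin{theorem}\label{main}
For every fixed $\eps\in(0,1/2)$, it is NP-hard to distinguish between the following two cases for a connected network with $n$ nodes.
\begin{itemize}
\item[(a)] For each $\mathcal T\in\{\Y,\N\}$, some regret-proof schedule has at least $n-n^{1/2+\eps}$ decisions of $\mathcal T$.
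\item[(b)] Every schedule satisfies $|\sum_{x\in V}\sigma_t(x)|\le\eps n$ at every time $t$.
\end{itemize}
If $n-n^{1/2+\eps}$ is replaced by $(1-\eps)n$, the same holds for networks whose maximum degree is at most a constant depending only on $\eps$.
\end{theorem}

In case (b), neither product is sold to more than $(1+\eps)n/2$ consumers. Together with the $n/2$ guarantees of \cite{ccw}, this gives the approximation threshold.

\begin{corollary}
Unless P${}={}$NP, the maximum number of $\Y$ decisions cannot be approximated in polynomial time within any constant factor below $2$, with or without the requirement of regret-proofness. The same holds for $\N$. For $\Y$, the factor $2$ is attained in both versions.\qed
\end{corollary}

\subsection{Extensions and templates}\label{sec:tools}
The first tool is the cut-reversal argument of \cite[Theorem 3.4]{ccw}, applied with some decisions already fixed.

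\begin{lemma}\label{extend}
Any partial schedule, on a set $X\subseteq V$, can be extended to a schedule at the end of which no node outside $X$ regrets.
\end{lemma}
\begin{proof}
Among the maps $\sigma:V\to\{\pm1\}$ that agree with the decisions on $X$, take one that maximizes the size of the cut between the two signs and, subject to this, the number of positive nodes. No node outside $X$ regrets in $\sigma$, for otherwise reversing her sign would give a better map.

Continue the schedule as long as some unscheduled node would decide according to $\sigma$. Suppose that this stops at time $t$ with a set $Z\ne\emptyset$ of unscheduled nodes. Each $x\in Z$ has $\sigma(x)p_t(x)\ge0$, with strict inequality if $\sigma(x)=1$. Reversing $\sigma$ on $Z$ increases the cut size by $\sum_{x\in Z}\sigma(x)p_t(x)$. Hence $\sigma=-1$ on $Z$. But then the reversal increases the number of positive nodes without decreasing the cut size, a contradiction.
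\end{proof}

Next we build networks in which most nodes respond only to averages over large groups. A {\em template} is a symmetric matrix $(w_{ij})$ of nonnegative integer {\em weights} with positive row sums $W_i=\sum_jw_{ij}$. Diagonal weights may be positive. Let $r\ge2$ be an integer, and let $q>r$ be a prime such that all weights are at most $q^{r-1}$. Put $Q=q^r$. List the $q^{r-1}$ vectors of $\F_q^r$ with first coordinate $0$ as $c_1,c_2,\dots$, and let
\[
\Gamma_w=\{(a,a^2,\dots,a^r)+c_k:\ a\in\F_q,\ 1\le k\le w\},\qquad\text{so that }|\Gamma_w|=wq.
\]
The {\em blow-up} of the template has one {\em cell} $\{i\}\times\F_q^r$ of $Q$ nodes for each index $i$. Distinct nodes $(i,x)$ and $(j,y)$ are linked if and only if $x+y\in\Gamma_{w_{ij}}$. Each node of cell $i$ thus has exactly $w_{ij}q$ neighbors in cell $j\ne i$, and either $w_{ii}q$ or $w_{ii}q-1$ neighbors in her own cell. A {\em realization} of the template is a network obtained from the blow-up by adding at most two links at each node.

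Given a schedule for a realization, let $m_i(t)\in[-1,1]$ be the average sign in cell $i$ at time $t$. Given also $\delta>0$, call a node $x$ of cell $i$ {\em typical} if
\begin{equation}\label{typical}
\Bigl|\frac{p_t(x)}q-\sum_jw_{ij}m_j(t)\Bigr|\le\delta W_i\qquad\text{for all }t=0,1,\dots,n.
\end{equation}

\begin{lemma}\label{sample}
For all $r\ge2$ and $\delta>0$ there is $q_0\ge1/\delta$ such that the following holds whenever $q\ge q_0$. Under any schedule for any realization of any template, each cell has at most $\delta Q$ nodes that are not typical.
\end{lemma}

The proof is in Appendix~\ref{ap}. From now on $q\ge q_0$. The last tool says that a group of cells which feels its own average cannot drift further than the outside world pushes it.

\begin{lemma}\label{damp}
Fix a schedule. Let $K$ be a set of cells, let $m_K=\sum_{i\in K}m_i$, and let $w>0$ and $b\ge0$. If every typical node $x$ in these cells satisfies $|p_t(x)/(qw)-m_K(t)|\le b$ for all $t$, then
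\[
|m_K(t)|\le b+(|K|+1)\delta\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Suppose $m_K(t)>b$. As $m_K(0)=0$, there is a last time $t'<t$ with $m_K(t')\le b$. Step $t'+1$ raises $m_K$ by at most $1/Q\le\delta$. At each later step up to $t$, the typical nodes in $K$ are under positive pressure and can only choose $\N$. The other nodes in $K$ raise $m_K$ by at most $|K|\delta$ in total. The case $m_K(t)<-b$ is symmetric.
\end{proof}

\subsection{The reduction}\label{sec:red}
An instance of {\em Label Cover} consists of a simple bipartite graph with sides $U$ and $U'$, a label set $[R]=\{1,\dots,R\}$, and a map $\phi_{uv}:[R]\to[R]$ for each edge $uv$ with $u\in U$ and $v\in U'$. A labeling $(a_u)_{u\in U}$, $(b_v)_{v\in U'}$ {\em satisfies} $uv$ if $\phi_{uv}(a_u)=b_v$. We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{theorem}[\cite{almss,raz}; see {\cite[Section 2]{feige}}]\label{lc}
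For every $\eta>0$ there are integers $R\ge2$ and $\kappa\ge1$ such that the following is NP-hard. Given an instance with label set $[R]$, in which all degrees in $U$ equal $\kappa$ and all degrees in $U'$ lie between $1$ and $R$, distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $\eta$ fraction of them.
\end{theorem}

\paragraph{Parameters.}
Let $\theta=\eps/50$, and take $R$ and $\kappa$ from Theorem~\ref{lc} with $\eta=\theta^4/64$. Let $M$ be the least power of $2$ exceeding $\max\{R,4/\theta\}$. Put
\[
\ell=\lceil\log_{3/2}R\rceil,\qquad \xi=\frac{\theta}{\ell+1},\qquad \rho=\lceil4/\xi\rceil,\qquad C=2R\,3^\ell\kappa M\rho^{\ell+2},\qquad \delta=\frac1C.
\]
These constants depend only on $\eps$. Since $C\ge12M\rho$, we have
\begin{equation}\label{small}
2/\rho+8\delta\le\xi\qquad\text{and}\qquad(2M+1)\delta\le1/2.
\end{equation}
The integer $r\ge2$ and the prime $q>\max\{r,q_0,2C^2/\theta\}$ will be chosen at the end. Put
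\[
P=\lfloor q^{r-1}/C\rfloor,\qquad A=CP,\qquad \omega_j=\kappa MP\rho^{\ell+3-j}\quad(1\le j\le\ell+2),\qquad \omega_{\ell+3}=1.
\]
Note that $A=2R\,3^\ell\omega_1$ and $A\le q^{r-1}\le2CP$.

\paragraph{Construction.}
We describe a template, referring to its indices as cells. Unspecified weights are $0$. Let $g=\sum_k\gamma_km_k$ be a nonnegative combination of cell averages. We say that cell $i$ {\em reads $g$ with strength $w$} to mean that we set $w_{ik}=w_{ki}=w\gamma_k$ for every $k$ with $\gamma_k>0$.

\medskip\noindent{\em Sources.}\quad
Each $v\in U'$ has a {\em source} of $M$ cells $(v,z)$, where $z\in\F_2^{\log_2M}$. Any two distinct cells of a source are joined with weight $A$. Assign to the labels $b\in[R]$ distinct nontrivial characters $\chi_b:\F_2^{\log_2M}\to\{\pm1\}$. For $v\in U'$, $u\in U$ and $a,b\in[R]$, define the functions of time
\[
y_{v,b}=\frac1M\sum_z\bigl(1+\chi_b(z)\bigr)m_{(v,z)},\qquad
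f_{u,a}=\frac1\kappa\sum_{v\text{ adjacent to }u}y_{v,\phi_{uv}(a)}.
\]
Both are convex combinations of cell averages. One may think of $y_{v,b}$ as the support of $v$ for label $b$, and of $f_{u,a}$ as the support of the neighbors of $u$ for label $a$.

\medskip\noindent{\em Trees.}\quad
Each $u\in U$ has a complete ternary tree, with its leaves at height $0$ and its root at height $\ell$. Each vertex $\alpha$ of the tree carries a set $S(\alpha)\subseteq[R]$, and the root carries $[R]$. To define the sets of the children of $\alpha$, split $S(\alpha)$ into three possibly empty parts whose sizes differ by at most one, and let each child omit a different part. Then
\begin{equation}\label{two}
\text{each label in $S(\alpha)$ belongs to the sets of two children of $\alpha$.}
\end{equation}
(This way of using majorities comes from the interpolation argument of Baker and Pixley \cite{bp}.) A child $\beta$ of $\alpha$ has $|S(\beta)|-2\le\frac23(|S(\alpha)|-2)$, so each leaf carries at most two labels. The {\em signal} of a leaf $\alpha$ is $g_\alpha=\sum_{a\in S(\alpha)}f_{u,a}$. Leaves have no cells of their own.

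\medskip\noindent{\em Gates.}\quad
A {\em gate} $\alpha$ of height $j$ is a set of new cells with $w_{ik}=\omega_j$ for all $i,k\in\alpha$, including $i=k$. Its signal is $g_\alpha=\sum_{i\in\alpha}m_i$. Each of its cells $i$ has an {\em input} $I_i$, which it reads with strength $\omega_j$. For every $u\in U$ we create the following gates.
\begin{itemize}
\item Each tree vertex of height $j\ge1$ becomes a gate of height $j$ with three cells. Their inputs are the signals of its three children, one for each cell.
\item The {\em first relay} is a one-cell gate of height $\ell+1$. Its input is twice the signal of the root.
\item The {\em second relay} is a one-cell gate of height $\ell+2$. Its input is twice the signal of the first relay.
\item There are $P$ one-cell {\em market gates} of height $\ell+3$. The input of each is twice the signal of the second relay.
\end{itemize}

The coefficients of a leaf signal belong to $\{0,2/(\kappa M),4/(\kappa M)\}$. So all weights are integers, and they are at most $A\le q^{r-1}$. Call the nodes in market gates {\em market nodes}. Every cell is joined to a market gate by a path of positive weights, so every component of the blow-up contains a market node. Choose one in each component and link the chosen nodes by a path. This connected realization is our network $G$.

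There are at most $(\kappa M+3^{\ell+1})|U|\le C|U|$ cells outside the market gates, because $|U'|\le\kappa|U|$. Hence the number $n_0$ of non-market nodes satisfies
\begin{equation}\label{size}
n_0\le C|U|q^r,\qquad n\ge|U|Pq^r\ge\frac{|U|q^{2r-1}}{2C},\qquad n_0\le\theta n.
\end{equation}

The weights fall so quickly with the height that reading a cell hardly disturbs it.

\begin{clm}\label{local}
(i) The total weight between a source cell and the cells outside its source is at most $A/2$.

\noindent(ii) Under any schedule, a typical node $x$ in cell $i$ of a gate $\alpha$ of height $j$ satisfies
\[
\Bigl|\frac{p_t(x)}{q\omega_j}-g_\alpha(t)-I_i(t)\Bigr|\le\xi\qquad\text{for all }t.
\]
\end{clm}
\begin{proof}
(i) A source cell is read in at most $R$ trees. Each tree has $3^\ell$ cells of height $1$, and each of these contributes weight at most $\omega_1$.

(ii) The cells that read $i$ contribute total weight at most $2\omega_{j+1}$ if $j\le\ell+1$, exactly $2P$ if $j=\ell+2$, and $0$ if $j=\ell+3$. In all cases this is at most $2\omega_j/\rho$. The remaining terms of $\sum_kw_{ik}m_k$ add up to $\omega_j(g_\alpha+I_i)$ and have total weight at most $7\omega_j$. So $W_i\le8\omega_j$, and the claim follows from (\ref{typical}) and (\ref{small}).
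\end{proof}

\paragraph{Schedule.}
We first turn a perfect labeling into a schedule.

\begin{lemma}\label{complete}
If some labeling satisfies all edges, then for each product there is a regret-proof schedule under which all market nodes buy that product.
\end{lemma}
\begin{proof}
Let $(a_u)$, $(b_v)$ be the labeling. Fix $\tau\in\{\pm1\}$, and write $\tau_j=(-1)^j\tau$. We begin by giving every node of each source cell $(v,z)$ the sign $\tau\chi_{b_v}(z)$. In each source, half of the cells are to be positive and half negative. Schedule them cell by cell, alternating between the two kinds and starting with a positive cell. Source cells are independent sets, and different sources are not linked. So the nodes of positive cells meet pressure $0$, those of negative cells meet pressure $Aq$, and all decide as intended.

Extend this partial schedule by Lemma~\ref{extend}. At the end, a source node of sign $\sigma$ receives pressure $-\sigma Aq$ from her source. By Claim~\ref{local}(i), she has at most $Aq/2$ other neighbors, so she does not regret. Thus the schedule is regret-proof. In the rest of the proof all quantities are taken at time $n$, when a node under nonzero pressure has the sign opposite to that pressure.

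Fix $u\in U$. We show by induction on the height $j\le\ell$ of a vertex $\alpha$ in the tree of $u$ that
\begin{equation}\label{up}
a_u\in S(\alpha)\quad\Longrightarrow\quad\tau_jg_\alpha\ge1-j\xi.
\end{equation}
By the orthogonality of characters, $\tau y_{v,b}$ is $1$ for $b=b_v$ and $0$ for all other $b$. Hence $\tau f_{u,a}\ge0$ for all $a$, and $\tau f_{u,a_u}=1$. This proves (\ref{up}) for $j=0$. Let $j\ge1$ and $a_u\in S(\alpha)$, and suppose $\tau_jg_\alpha<1-j\xi$. By (\ref{two}) and induction, two cells $i$ of $\alpha$ have $\tau_jI_i\le-1+(j-1)\xi$. By Claim~\ref{local}(ii), every typical node $x$ of these two cells has $\tau_jp_n(x)<0$, and so has sign $\tau_j$. Whatever the third cell does, $\tau_jg_\alpha\ge2(1-2\delta)-1\ge1-\xi$. This contradiction proves (\ref{up}).

In particular, (\ref{up}) applies to the root. So a typical node $x$ of the first relay satisfies
\[
\frac{\tau_{\ell+1}p_n(x)}{q\omega_{\ell+1}}\le1-2(1-\ell\xi)+\xi<0,
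\]
and has sign $\tau_{\ell+1}$. At most $\delta Q\le2Pq$ nodes of the first relay have the other sign.

The second relay removes these exceptions. Write $\omega=\omega_{\ell+2}$, and note that $\omega\ge\rho P>6P$. Every node $x$ of the second relay, typical or not, has $2\omega q$ neighbors in the first relay and at most $\omega q+2Pq$ other neighbors. Therefore
\[
\tau_{\ell+1}p_n(x)\ge(2\omega q-4Pq)-(\omega q+2Pq)>0,
\]
and $x$ has sign $\tau_{\ell+2}$. Finally, each market node of $u$ has $2q$ neighbors in the second relay and at most $q+2<2q$ others, so her sign is $\tau_{\ell+3}$. This sign does not depend on $u$, and the two choices of $\tau$ give the two products.
\end{proof}

\paragraph{Labeling.}
Conversely, we extract a labeling from an arbitrary schedule. Decoding labels from large Fourier coefficients is a standard technique (see \cite{hastad}). Here the coefficients change over time, and different gates may respond to them at different moments.

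\begin{lemma}\label{sound}
If every labeling satisfies at most an $\eta$ fraction of the edges, then $G$ satisfies (b) of Theorem~\ref{main}.
\end{lemma}
\begin{proof}
Fix a schedule. For $v\in U'$, let $L_v$ be the set of labels $b$ with $|y_{v,b}(t)|>\theta$ at some time $t$. We first show that
\begin{equation}\label{list}
|L_v|\le64/\theta^3.
\end{equation}
Let $K$ be the source of $v$. By Claim~\ref{local}(i), its cells have $W_i\le MA$, and its typical nodes satisfy
\[
|p_t(x)/(qA)-m_K(t)|\le1+\tfrac12+\delta M.
\]
Here the term $1$ accounts for the cell of $x$, whose diagonal weight is $0$. Lemma~\ref{damp} and (\ref{small}) give $|m_K(t)|\le2$. Thus $y_{v,b}$ always differs by at most $2/M\le\theta/2$ from the Fourier coefficient
\[
\widehat m_b=\frac1M\sum_z\chi_b(z)m_{(v,z)}.
\]
Call a time a {\em checkpoint} if the number of scheduled nodes in $K$ has just reached a positive multiple of $\lceil\theta MQ/4\rceil$. There are at most $4/\theta$ checkpoints. Each decision in $K$ changes $\widehat m_b$ by $1/(MQ)$. So $\widehat m_b$ is always within $\theta/4$ of its value at the latest checkpoint, or within $\theta/4$ of $0$ if there has been none. Hence each $b\in L_v$ has $|\widehat m_b|>\theta/4$ at some checkpoint. Since $\sum_b\widehat m_b^2\le1$ by Parseval's identity, each checkpoint accounts for at most $16/\theta^2$ labels. This proves (\ref{list}).

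For $u\in U$, let $F_u=\max_{a,t}|f_{u,a}(t)|$, and let $a_u$ be a label attaining this maximum. As $|y_{v,b}|\le1$, at least an $F_u-\theta$ fraction of the neighbors $v$ of $u$ have $\phi_{uv}(a_u)\in L_v$. Draw $b_v$ uniformly from $L_v$, or choose it arbitrarily if $L_v=\emptyset$. All degrees in $U$ are equal, so by (\ref{list}) the expected fraction of satisfied edges is at least $(\theta^3/64)\,|U|^{-1}\sum_u(F_u-\theta)$. This is at most $\eta=\theta^4/64$, whence
\begin{equation}\label{avg}
\frac1{|U|}\sum_{u\in U}F_u\le2\theta.
\end{equation}

It remains to follow the signals upward. Write $\|g\|=\max_t|g(t)|$. Claim~\ref{local}(ii) and Lemma~\ref{damp} show that every gate $\alpha$ satisfies
\[
\|g_\alpha\|\le\max_{i\in\alpha}\|I_i\|+\xi+4\delta\le\max_{i\in\alpha}\|I_i\|+2\xi.
\]
The leaf signals of $u$ have norm at most $2F_u$, so the root signal has norm at most $2F_u+2\ell\xi$. Three more levels follow, each with a doubled input. Thus each market gate $\alpha$ of $u$ has
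\[
\|g_\alpha\|\le8(2F_u+2\ell\xi)+14\xi\le16(F_u+\theta).
\]
Every $u$ has the same number of market nodes. By (\ref{avg}), their average sign is at most $48\theta$ in absolute value at all times. By (\ref{size}), $|\sum_x\sigma_t(x)|\le48\theta n+n_0\le\eps n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $r\ge2$ with $(r+1)/(2r-1)<1/2+\eps$. Let $q$ be the least prime exceeding both $|U|$ and a sufficiently large constant depending on $\eps$. Then $q=O(|U|)$, and $G$ is constructed in polynomial time. By (\ref{size}), $n_0\le Cq^{r+1}$ and $n\ge q^{2r-1}/(2C)$, so $n_0\le n^{1/2+\eps}$. The first statement now follows from Theorem~\ref{lc} and Lemmas~\ref{complete} and~\ref{sound}.

For the second statement, take $r=2$, and let $q$ be a fixed prime exceeding $\max\{q_0,2C^2/\theta\}$. Then $n_0\le\eps n$ by (\ref{size}). All row sums of the template are at most $MA\le Mq$, so the maximum degree is at most the constant $Mq^2+2$.
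\end{proof}

\begin{remark}
The proof of Lemma~\ref{sound} uses the decision rule only at nonzero pressure. So its conclusion holds even for a seller who may break every tie as she likes.
\end{remark}

\section{Nearly unanimous equilibria}\label{sec:alg}
We now show that the exponent $1/2$ in Theorem~\ref{main} cannot be lowered. Write $d(v)$ for the degree of $v$, and $d_X(v)$ for the number of her neighbors in $X$. Suppose that in some Nash equilibrium the set $S$ of holders of $\N$ has size at most $s$, where $1\le s\le n$. Then
\begin{equation}\label{dom}
d_S(v)\ge d(v)/2\qquad\text{for every }v\notin S.
\end{equation}
The algorithm does not know $S$, but for now we let it know $s$. It identifies the influential members of $S$ by their degrees, and makes them buy $\N$ by first selling $\Y$ to a few of their neighbors. The difficulty is that these early sales may turn other needed neighbors toward $\N$. Put $L=\lceil\log_2n\rceil$ and $D=44sL$.

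\paragraph{Preprocessing.}
Start with
\[
H=\{v:d(v)>2s\},\qquad Z=\{v\notin H:d_H(v)\ge d(v)/2\}.
\]
By (\ref{dom}), $H\subseteq S$, so $|H|\le s$. A node outside $S$ with no neighbor in $S\setminus H$ belongs to $Z$. Hence $|V\setminus Z|\le s+2s^2$.

Next, while some nonempty $H'\subseteq H$ has fewer than $D|H'|$ neighbors in $Z$, delete $H'$ from $H$ and delete these neighbors from $Z$. When this stops, Hall's theorem gives each $h\in H$ a {\em pool} of $D$ of her neighbors in $Z$, the pools being pairwise disjoint. A bipartite matching computation finds either a set $H'$ or the pools. (This is the expansion argument familiar from kernelization \cite{thomasse}.)

From now on $H$ and $Z$ denote the final sets, and $k=|H|\le s$. At most $sD$ nodes were deleted from $Z$, and no surviving node of $Z$ lost a neighbor in $H$. Therefore
\begin{equation}\label{Z}
|V\setminus Z|\le47s^2L,\qquad\text{and}\qquad d_Z(v)\le d(v)/2\le d_H(v)\le s\quad\text{for all }v\in Z.
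\end{equation}

We order $H$ so that no node of $Z$ has to wait too long for her neighbors in $H$. Here and in Algorithm~\ref{A} we use the method of pessimistic estimators \cite{raghavan}. For an ordering $h_1,\dots,h_k$ of $H$, let $d_j(v)$ be the number of neighbors of $v$ among $h_1,\dots,h_j$.

\begin{clm}\label{order}
In polynomial time one can order $H$ so that $j\,d_H(v)\le5sL\,d_j(v)$ whenever $v\in Z$ and $d_j(v)\ge1$.
\end{clm}
\begin{proof}
Once $h_1,\dots,h_j$ have been chosen, put $a_j(v)=(d_H(v)-d_j(v))/s\in[0,1]$ and
\[
\Psi_j=\sum_{v\in Z}2^{-d_j(v)}\prod_{i=0}^{j-1}\Bigl(1+\frac{a_i(v)}2\Bigr).
\]
A uniformly random unused node of $H$ is adjacent to $v$ with probability at least $a_j(v)$. Taking it as $h_{j+1}$ multiplies the term of $v$, in expectation, by at most $(1-a_j(v)/2)(1+a_j(v)/2)\le1$. So choosing each $h_{j+1}$ to minimize $\Psi_{j+1}$ keeps $\Psi_j\le\Psi_0\le2^L$ for all $j$.

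We have $1+x\ge2^x$ on $[0,1]$, and $a_i(v)\ge a_j(v)$ for $i<j$. It follows that $ja_j(v)/2-d_j(v)\le L$. Since $j\le s$, this gives $j\,d_H(v)\le3s\,d_j(v)+2sL$, which implies the claim.
\end{proof}

Fix such an order, and let $T_j$ be the pool of $h_j$. Each $v\in T_j$ has $d_j(v)=d_{j-1}(v)+1\ge1$. For $u\in Z$ and $1\le i\le j\le k$, define
\[
c_j(u)=\sum_{v\in T_j:\ uv\in E}\frac1{d_j(v)},\qquad\mu_{ij}=\frac2D\sum_{u\in T_i}c_j(u).
\]
The number $c_j(u)$ measures the harm done to $T_j$ when $u$ buys $\Y$. By (\ref{Z}), $0\le c_j(u)\le s$. By the disjointness of the pools, (\ref{Z}) and Claim~\ref{order},
\begin{equation}\label{mu}
\sum_{i=1}^ji\,\mu_{ij}\le\frac{2j}D\sum_{u\in Z}c_j(u)=\frac{2j}D\sum_{v\in T_j}\frac{d_Z(v)}{d_j(v)}\le10sL.
\end{equation}
Call a node {\em available} if she is unscheduled and would choose $\Y$ if scheduled now.

\begin{algorithm}\label{A}
{\em Input}: Network $G$, with $Z$, $h_1,\dots,h_k$ and $T_1,\dots,T_k$. {\em Output}: A schedule for $G$.
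\end{algorithm}
\hrule
\begin{enumerate}\itemsep0pt
\item $\Phi_j\leftarrow1$ for $j=1,\dots,k$
\item {\bf For} $i=1$ {\bf to} $k$ {\bf do}\hfill{\small// round $i$}
\item \quad{\bf Repeat} $i$ times
\item \qquad Schedule an available $u\in T_i$ that minimizes $\sum_{j\ge i}\Phi_j\,(s+c_j(u))/(s+\mu_{ij})$\label{pick}
\item \qquad $\Phi_j\leftarrow\Phi_j\,(s+c_j(u))/(s+\mu_{ij})$ for all $j\ge i$\label{update}
\item \quad Schedule $h_i$\label{hub}
\item {\bf End-for}
\item Schedule the remaining nodes of $Z$, and then all other nodes\label{rest}
\end{enumerate}
\hrule

\paragraph{Performance.}
We must check that the pools never run out of available nodes.

\begin{clm}\label{run}
At each execution of Step~\ref{pick}, at least $D/2$ nodes of $T_i$ are available. The sum $\sum_j\Phi_j$ never increases, and every $h_i$ chooses $\N$.
\end{clm}
\begin{proof}
We use induction along the run. Consider an execution of Step~\ref{pick} in round $i$, and let $B$ be the set of nodes scheduled at all earlier executions of this step. So far the buyers of $\Y$ are the nodes of $B$, and the buyers of $\N$ are $h_1,\dots,h_{i-1}$. An unscheduled $v\in T_i$ is therefore unavailable only if $d_B(v)\ge d_{i-1}(v)+1=d_i(v)$. The number of such nodes is at most
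\[
\lambda:=\sum_{v\in T_i}\frac{d_B(v)}{d_i(v)}=\sum_{u\in B}c_i(u).
\]
By induction, $\Phi_i\le k\le2^L$. Using $2^x\le1+x$ on $[0,1]$, the update rule and (\ref{mu}), we obtain
\[
2^{\lambda/s}\le\prod_{u\in B}\Bigl(1+\frac{c_i(u)}s\Bigr)\le\Phi_i\prod_{i'=1}^{i}\Bigl(1+\frac{\mu_{i'i}}s\Bigr)^{i'}\le2^Le^{10L}\le2^{21L}.
\]
So $\lambda\le21sL$. Fewer than $s$ nodes of $T_i$ have been scheduled, and thus at least $D-22sL=D/2$ are available.

It follows that for each $j\ge i$, the average of $c_j(u)$ over the available $u\in T_i$ is at most $\mu_{ij}$. Hence the minimum at Step~\ref{pick} is at most $\sum_{j\ge i}\Phi_j$, and Step~\ref{update} does not increase $\sum_j\Phi_j$. At Step~\ref{hub}, node $h_i$ has at least $i$ neighbors holding $\Y$ and at most $i-1$ holding $\N$, so she chooses $\N$.
\end{proof}

\begin{theorem}\label{alg}
There is a deterministic polynomial-time algorithm which, given a connected network that has a Nash equilibrium with at most $s$ holders of $\N$, finds a schedule with at most $47s^2\lceil\log_2n\rceil$ decisions of $\N$. The algorithm needs to know neither the equilibrium nor $s$.
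\end{theorem}
\begin{proof}
By Claim~\ref{run}, all of $H$ holds $\N$ when Step~\ref{rest} begins, and all scheduled nodes of $Z$ hold $\Y$. By (\ref{Z}), the remaining nodes of $Z$ choose $\Y$ too, and at most $47s^2L$ nodes lie outside $Z$. All numbers computed are rationals of polynomial length, so the running time is polynomial. The procedure is well defined for every value of $s$ for which the initial set $H$ has at most $s$ nodes. We run it for all such $s\in\{1,\dots,n\}$ and keep the best schedule.
\end{proof}

\begin{corollary}
Fix $\eps\in(0,1/2)$, and consider connected networks that have a regret-proof schedule with at most $n^c$ decisions of $\N$.
\begin{itemize}
\item[(i)] For $c=1/2-\eps$, a schedule with $n-O(n^{1-2\eps}\log n)$ decisions of $\Y$ can be found in polynomial time.
\item[(ii)] For $c=1/2+\eps$, no polynomial-time algorithm always finds a schedule with at least $(1/2+\eps)n$ decisions of $\Y$, unless P${}={}$NP.
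\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{alg}. An algorithm as in (ii) would distinguish the two cases of Theorem~\ref{main}.
\end{proof}

\section{Conclusion}
Assuming P${}\ne{}$NP, the best constant approximation ratio for selling $\Y$ in a rebel network is exactly $2$, with or without regret-proofness. A constant improvement on half of the market stays out of reach when the best regret-proof schedule loses only $n^{1/2+\eps}$ consumers, while almost the whole market can be won when it loses at most $n^{1/2-\eps}$. The lower bound $2$ holds for $\N$ as well, but we do not claim that it is tight there.

Theorem~\ref{alg} assumes a good equilibrium and returns a schedule that may leave regrets. We do not know whether it suffices to assume a good schedule, or whether the output can be made regret-proof.

\appendix
\section*{APPENDIX}
\section{Proof of Lemma \ref{sample}}\label{ap}
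We apply the usual expander mixing argument \cite{ac} along a chain of sets. It rests on Weil's bound \cite{weil}: if $q$ is prime and $f\in\F_q[X]$ has degree $k$ with $1\le k<q$, then
\[
\Bigl|\sum_{a\in\F_q}\exp(2\pi\mathrm if(a)/q)\Bigr|\le(k-1)\sqrt q.
\]

\paragraph{One set.}
Fix $1\le w\le q^{r-1}$. For a function $f$ on $\F_q^r$, let
\[
(Bf)(x)=\frac1{wq}\sum_{g\in\Gamma_w}f(g-x).
\]
The operator $B$ fixes constants. It maps a nontrivial additive character $\psi$ to $\lambda_\psi\overline\psi$, where $\lambda_\psi$ is the average of $\psi$ over $\Gamma_w$. Weil's bound, applied to each of the $w$ translates that form $\Gamma_w$, gives $|\lambda_\psi|\le r/\sqrt q$. For $X\subseteq\F_q^r$, put
\[
e_X(x)=\bigl|(B\mathbf 1_X)(x)-|X|/Q\bigr|.
\]
By Parseval's identity, the mean of $e_X^2$ over $x$ is at most $r^2/q$. So the mean of $e_X$ is at most $r/\sqrt q$.

\paragraph{A chain of sets.}
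Let $X_0\subset X_1\subset\dots\subset X_Q$ with $|X_k|=k$, and let $J=\lceil q^{1/4}\rceil\le Q$. Mark the sets of sizes $\lfloor lQ/J\rfloor$ for $l=0,1,\dots,J$. Consecutive marked sizes differ by at most $2Q/J$, and $(B\mathbf 1_{X_k})(x)$ is nondecreasing in $k$. Hence $\max_ke_{X_k}(x)$ is at most $2/J$ plus the sum of $e_X(x)$ over the marked sets $X$. Since $e_{X_0}=0$, the mean of $\max_ke_{X_k}$ is at most
\[
\gamma:=2/J+Jr/\sqrt q.
\]
Every chain of sets is contained in a chain of this form, so the bound holds for all chains. For fixed $r$, the number $\gamma$ tends to $0$ as $q$ grows.

\paragraph{A schedule.}
Fix a schedule and a cell $i$. In each cell $j$, the sets of buyers of $\Y$ at times $0,1,\dots,n$ form a chain, and so do the sets of buyers of $\N$. Apply the preceding bound with $w=w_{ij}$ to both chains, for every $j$ with $w_{ij}>0$. The omitted link from a node to herself and the at most two added links change her pressure by at most $3$. Therefore the mean, over the nodes $x$ of cell $i$, of
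\[
\max_t\Bigl|\frac{p_t(x)}q-\sum_jw_{ij}m_j(t)\Bigr|
\]
is at most $2\gamma W_i+3/q\le(2\gamma+3/q)W_i$. Choose $q_0\ge1/\delta$ so that $2\gamma+3/q\le\delta^2$ for all $q\ge q_0$. By Markov's inequality, at most a $\delta$ fraction of cell $i$ violates (\ref{typical}).\qed

\end{document}
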